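\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\tti}{\rightarrow\infty}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Short Proof of the Distributed Source Coding Theorem for Connected Soft Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Baker and Dettmann on the Slepian-Wolf rate region of a Soft Random Geometric Graph (SRGG) observed by a fixed number of encoders. As in their work, the connection range tends to zero while staying well above the connectivity threshold, and the connection function is H\"older continuous and satisfies integrability conditions. One likelihood bound and one variance bound give the entropy limit and the asymptotic equipartition property together. Random binning is not needed: the inequalities defining the region are Hall's condition for sharing the node pairs among the encoders.
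\end{abstract}

\section{Introduction}

A large wireless network is rarely visible from a single place. Each part of it knows its own links, and a controller that needs the full topology has to assemble it from separate reports. It is natural to ask how short these reports can be. A standard model for this question is the \textit{Soft Random Geometric Graph} (SRGG), in which randomly placed nodes are linked with a probability that depends on their separation \cite{penrose}.

The entropy of such graphs has been studied in several regimes. Janson \cite[Theorem D.5]{janson} found its leading term for dense graphon models by discretising the node locations. This method is made quantitative for a class of piecewise H\"older graphons in \cite{loehde}, which credits the H\"older SRGG case to \cite{limits}. The entropy of an SRGG given its node locations is studied for small connection range in \cite{geometries}, and hard geometric graphs are treated in \cite{hard}. Distributed compression of Erd\H os-R\'enyi and configuration model graphs, in the sense of Slepian and Wolf \cite{sw}, is considered in \cite{delgosha}.

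The closest work to ours is that of Baker and Dettmann \cite{bd}. They take an SRGG with shrinking connection range, give each of $L$ encoders the neighbourhoods of one block of nodes, and determine the achievable rates. Theirs is the only earlier proof that we know of, and it has three stages. An entropy limit is derived from a cell-averaged graphon, a continuity estimate for the binary entropy, a count of boundary cells and a result of \cite{geometries}. This limit is then upgraded to an Asymptotic Equipartition Property (AEP). Finally, conditional typical sets for every subset of encoders are combined with random binning and an information spectrum converse.

We prove their three theorems by a shorter route. We keep the idea, used in \cite{janson,bd}, of comparing the law of the graph with its law given the node locations. The simplifications are as follows.
\begin{enumerate}
\item The comparison is made by a pointwise bound on the likelihood. It gives the entropy limit and the AEP in one step, for an arbitrary set of node pairs, with no boundary estimates.
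\item For achievability, Hall's marriage theorem assigns each pair to one encoder that sees it. The $L$ messages are then decoded separately, without binning or joint typicality.
\item For the converse we condition on the locations. The edges become independent, and it is enough to count decoder outputs.
\end{enumerate}
Beyond basic probability and integration, Hall's theorem is the only result we use without proof. Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the theorems, Section \ref{sec:proofs} proves them in full, and Section \ref{sec:conclusion} closes the paper.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Soft Random Geometric Graphs}

Fix a compact set $\K\subset\mathbb{R}^d$ of volume one and a \textit{connection function} $p:[0,\infty)\to[0,1]$. Let $\Pi_n$ be the set of unordered pairs of distinct elements of $[n]=\{1,\dots,n\}$.

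\begin{definition}[Soft Random Geometric Graph]
Let $Z=(Z_1,\dots,Z_n)$ be uniform on $\K^n$, and let $s=s(n)>0$. Given $Z$, let $X_e$, $e\in\Pi_n$, be independent Bernoulli variables, where $X_{ij}$ has mean
\begin{equation}
q_{ij}:=p(\|Z_i-Z_j\|/s).
\end{equation}
The SRGG $G_n$ is the labelled graph on $[n]$ whose edges are the pairs $e$ with $X_e=1$.
\end{definition}

Logarithms are to base 2, and $H$ denotes Shannon entropy. The self-information of a Bernoulli$(q)$ variable has mean and variance
\begin{align*}
h_2(q)&=-q\log q-(1-q)\log(1-q),\\
v(q)&=q(1-q)\log^2\frac{q}{1-q},
\end{align*}
both taken to be zero at $q=0$ and $q=1$. The following is in force throughout.

\begin{assumption}
\label{ass:1}
As $n\tti$, we have $s\to0$ and $ns^d/\log n\tti$. There are constants $C,\alpha>0$ with
\begin{equation}
\label{eq:holder}
|p(r)-p(r')|\le C|r-r'|^\alpha\quad\text{for all } r,r'\ge0,
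\end{equation}
and the two integrals below are finite:
\begin{equation}
\label{eq:hstar}
h^*:=\int_{\mathbb{R}^d}h_2(p(\|u\|))\,du,\quad v^*:=\int_{\mathbb{R}^d}v(p(\|u\|))\,du.
\end{equation}
\end{assumption}

\begin{remark}
These are the hypotheses of \cite{bd}, without its conditions on the boundary of $\K$ and without $\int_0^\infty r^{2d}h_2(p(r))\,dr<\infty$. On two points we follow the proofs in \cite{bd} rather than the wording. The H\"older bound is applied there to distances divided by $s(n)$, so we state it on all of $[0,\infty)$. Also, \eqref{eq:hstar} agrees with the formula $h^*=\kappa_{d-1}\int_0^\infty r^{d-1}h_2(p(r))\,dr$ of \cite{bd} when $\kappa_{d-1}$ is the surface area of the unit sphere in $\mathbb{R}^d$. That is how the constant is used there, although it is described as the volume of a ball.
\end{remark}

We measure information on the scale
\begin{equation}
a_n:=\binom n2 s^d .
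\end{equation}
By Assumption \ref{ass:1}, $n\log n=o(a_n)$, and $s\ge1/n$ for large $n$.

\subsection{The Information in a Set of Pairs}

For $A\subseteq\Pi_n$, write $X_A=(X_e)_{e\in A}$ and $P_A(x)=\prob{X_A=x}$. The law of $X_A$ given $Z=z$ is
\begin{equation}
P_A(x|z)=\prod_{e\in A}P_e(x_e|z),
\end{equation}
where $P_{ij}(1|z)=1-P_{ij}(0|z)=p(\|z_i-z_j\|/s)$. The information in $X_A$, without and with knowledge of the locations, is
\begin{equation}
I_A:=-\log P_A(X_A),\qquad J_A:=-\log P_A(X_A|Z).
\end{equation}
Both are almost surely finite. We identify $G_n$ with $X_{\Pi_n}$ and write $P=P_{\Pi_n}$, so that $H(G_n)=\E I_{\Pi_n}$.

\section{Main Results}
\label{sec:results}

The three theorems below are due to Baker and Dettmann \cite{bd}, and we keep their numbering. The first two concern the graph as a single source.

\begin{theorem}[Limit Theorem]
\label{thm:limit}
Under Assumption \ref{ass:1}, $H(G_n)/a_n\to h^*$.
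\end{theorem}

\begin{theorem}[Asymptotic Equipartition Property]
\label{thm:aep}
Under Assumption \ref{ass:1},
\begin{equation}
\label{eq:aep}
\frac1{a_n}\log\frac1{P(G_n)}\to h^*
\end{equation}
in mean, and hence in probability. For each $\epsilon>0$, the set $\mathcal{T}_n^\epsilon$ of graphs $g$ with
\begin{equation}
\label{eq:typical}
2^{-a_n(h^*+\epsilon)}\le P(g)\le2^{-a_n(h^*-\epsilon)}
\end{equation}
therefore has probability tending to one, and
\begin{equation}
\label{eq:size}
(1-o(1))\,2^{a_n(h^*-\epsilon)}\le|\mathcal{T}_n^\epsilon|\le2^{a_n(h^*+\epsilon)}.
\end{equation}
\end{theorem}

In the language of \cite{han}, \eqref{eq:aep} says that both spectral entropy rates on the scale $a_n$ equal $h^*$. The typical set in \cite{bd} is centred at $H(G_n)$ instead of $a_nh^*$, which by Theorem \ref{thm:limit} shifts the exponents by $o(a_n)$.

For the distributed problem, fix $L\in\mathbb{N}$ and split the nodes into the blocks
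\begin{equation}
V_l=\{i:(l-1)n/L<i\le ln/L\},\qquad l\in[L].
\end{equation}
For $\Lambda\subseteq[L]$, put $V_\Lambda=\bigcup_{l\in\Lambda}V_l$. Encoder $l$ \textit{sees} a pair $e$ if $e$ has an end in $V_l$. It maps the variables $X_e$ that it sees to a message in a finite set $\mathcal{M}_l^{(n)}$. A decoder maps the $L$ messages to a graph, and $P_E^{(n)}$ is the probability that this graph differs from $G_n$. A sequence of such codes \textit{has rates} $(R_1,\dots,R_L)\in[0,\infty)^L$ if, for every $l$,
\begin{equation*}
\limsup_{n\tti}\frac{L}{n(n-1)s^d}\log|\mathcal{M}_l^{(n)}|\le R_l,
\end{equation*}
or equivalently
\begin{equation}
\label{eq:rate}
\log|\mathcal{M}_l^{(n)}|\le\left(2R_l/L+o(1)\right)a_n .
\end{equation}
The tuple is \textit{achievable} if some sequence of codes with these rates has $P_E^{(n)}\to0$.

\begin{theorem}[Distributed Compression Rate Region]
\label{thm:dsc}
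Under Assumption \ref{ass:1}, with $L$ fixed, the achievable tuples are exactly those satisfying
\begin{equation}
\label{eq:region}
\sum_{l\in\Lambda}R_l\ge\frac{|\Lambda|^2}{L}\frac{h^*}{2}\quad\text{for all }\Lambda\subseteq[L].
\end{equation}
If \eqref{eq:region} fails, then $P_E^{(n)}\to1$ for every sequence of codes with rates $(R_1,\dots,R_L)$.
\end{theorem}

\begin{remark}
The proof follows a simple reading of \eqref{eq:region}. Each pair costs about $s^dh^*$ bits, whoever reports it. The roughly $|\Lambda|^2n^2/(2L^2)$ pairs inside $V_\Lambda$ can be reported only by the encoders in $\Lambda$, and \eqref{eq:region} says that these encoders can afford them.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Theorems \ref{thm:limit} and \ref{thm:aep}}

We first show that knowing the locations saves only $O(n\log n)$ bits. The argument bounds the Shtarkov sum $\sum_x\sup_zP_A(x|z)$ \cite{shtarkov}, whose logarithm is also known as maximal leakage \cite{leakage}. The device of raising every probability on a net by a small constant is the smooth truncation used for regret bounds by Wu, Heidari, Grama and Szpankowski \cite[proof of Theorem 1]{wu}.

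\begin{lemma}[Removing the Locations]
\label{lem:locations}
Uniformly over $A\subseteq\Pi_n$,
\begin{equation}
\E|I_A-J_A|=O(n\log n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=n^{-1-3/\alpha}$. As $\K$ is bounded, there is a set $\Gamma\subseteq\K$ of size $O(\delta^{-d})=n^{O(1)}$ such that every point of $\K$ is within $\delta$ of $\Gamma$. Move each coordinate of $z\in\K^n$ to a nearest point of $\Gamma$. For large $n$, by \eqref{eq:holder} and $s\ge1/n$, each connection probability changes by at most $C(2\delta/s)^\alpha\le n^{-2}$. Hence, for all $x$ and $z$,
\begin{equation*}
P_A(x|z)\le Q(x):=\sum_{w\in\Gamma^n}\prod_{e\in A}\left(P_e(x_e|w)+n^{-2}\right).
\end{equation*}
Since $Q$ does not depend on $z$, and $|A|\le n^2/2$,
\begin{align*}
\E\,2^{I_A-J_A}&\le\E\,\frac{Q(X_A)}{P_A(X_A)}\le\sum_xQ(x)\\
&=|\Gamma|^n(1+2n^{-2})^{|A|}\le3|\Gamma|^n .
\end{align*}
In the other direction, conditioning on $Z$ gives
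\begin{equation*}
\E\,2^{J_A-I_A}=\E\,\frac{P_A(X_A)}{P_A(X_A|Z)}\le\sum_xP_A(x)=1 .
\end{equation*}
By Jensen's inequality and $2^{|t|}\le2^t+2^{-t}$,
\begin{equation*}
\E|I_A-J_A|\le\log\left(3|\Gamma|^n+1\right)=O(n\log n).\qedhere
\end{equation*}
\end{proof}

The next lemma extends \cite[Lemma 1]{bd} to arbitrary sets of pairs. Its proof is the usual variance calculation for a $U$-statistic \cite{hoeffding}.

\begin{lemma}[Conditional AEP]
\label{lem:conditional}
Uniformly over $A\subseteq\Pi_n$,
\begin{equation}
\E\left|J_A-|A|s^dh^*\right|=o(a_n).
\end{equation}
\end{lemma}

\begin{proof}
Write $J_A=\sum_{e\in A}Y_e$ with $Y_e=-\log P_e(X_e|Z)\ge0$. Given $Z$, the variable $Y_e$ has mean $h_2(q_e)$ and variance $v(q_e)$. For measurable $f\ge0$, the substitution $Z_2=Z_1+su$ gives
\begin{equation}
\label{eq:scale}
\E[f(q_{12})|Z_1]=s^d\!\int_{\mathbb{R}^d}\! f(p(\|u\|))\mathbf{1}\{Z_1+su\in\K\}\,du .
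\end{equation}
For fixed $u$, we have $\prob{Z_1+su\in\K}=\vol(\K\cap(\K-su))\to1$, because translation is continuous in $L^1(\mathbb{R}^d)$. Taking $f=h_2$ and using dominated convergence, we get $s^{-d}\,\E Y_{12}\to h^*$. Thus $\E J_A=|A|s^dh^*+o(a_n)$ uniformly in $A$, and it remains to show that $\Var J_A=o(a_n^2)$.

Taking $f=v+h_2^2\le v+h_2$ in \eqref{eq:scale} gives $\E Y_{12}^2\le(v^*+h^*)s^d$. Given $Z_1$, the variables $Y_{12}$ and $Y_{13}$ are independent, with means at most $h^*s^d$ by \eqref{eq:scale}, so $\E[Y_{12}Y_{13}]\le(h^*s^d)^2$. Terms indexed by disjoint pairs are independent, and each pair meets fewer than $2n$ others. Therefore
\begin{equation}
\label{eq:variance}
\Var J_A\le a_n\left(v^*+h^*+2ns^d(h^*)^2\right).
\end{equation}
This is $o(a_n^2)$, since $a_n\tti$ and $ns^d/a_n=2/(n-1)$.
\end{proof}

As $n\log n=o(a_n)$, the two lemmas provide a positive sequence $\eta_n\to0$ such that
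\begin{equation}
\label{eq:key}
\E\left|I_A-|A|s^dh^*\right|\le\eta_n^2a_n\quad\text{for all }A\subseteq\Pi_n .
\end{equation}

\begin{proof}[Proof of Theorems \ref{thm:limit} and \ref{thm:aep}]
With $A=\Pi_n$, \eqref{eq:key} is convergence in mean in \eqref{eq:aep}. It implies $H(G_n)/a_n\to h^*$ and, by Markov's inequality, $\prob{G_n\in\mathcal{T}_n^\epsilon}\to1$. Summing \eqref{eq:typical} over $\mathcal{T}_n^\epsilon$ gives \eqref{eq:size}.
\end{proof}

\subsection{Theorem \ref{thm:dsc}}

Hall's theorem \cite{hall} states that a finite bipartite graph has a matching covering one side if and only if every subset $F$ of that side has at least $|F|$ neighbours. We apply it as in the known transversal proofs of Landau's theorem on tournament scores \cite{bang,brualdi}. The converse uses the standard counting step of information spectrum arguments \cite{han}.

\begin{proof}[Proof of Theorem \ref{thm:dsc}]
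\textit{1) Achievability.} Assume \eqref{eq:region}. We claim that $\Pi_n$ has a non-random partition into sets $A_1,\dots,A_L$, possibly empty, such that encoder $l$ sees every pair in $A_l$ and
\begin{equation}
\label{eq:load}
|A_l|s^dh^*\le(2R_l/L+o(1))a_n .
\end{equation}
If $h^*=0$, give each pair to any encoder that sees it. Otherwise, provide encoder $l$ with
\begin{equation*}
c_l=\left\lceil\frac{(n+L)^2R_l}{Lh^*}\right\rceil
\end{equation*}
slots, and join each pair to all slots of the encoders that see it. Given $F\subseteq\Pi_n$, let $\Lambda$ be the set of encoders that see some pair in $F$. Both ends of every pair in $F$ lie in $V_\Lambda$, and each block has at most $(n+L)/L$ nodes. So, by \eqref{eq:region},
\begin{equation*}
|F|\le\frac{|V_\Lambda|^2}{2}\le\frac{|\Lambda|^2(n+L)^2}{2L^2}\le\sum_{l\in\Lambda}c_l .
\end{equation*}
The right side is the number of slots joined to $F$. By Hall's theorem every pair can be given its own slot. Let $A_l$ consist of the pairs placed in the slots of encoder $l$. Then $|A_l|\le c_l$, which gives \eqref{eq:load}.

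Encoder $l$ now lists the strings $x$ with
\begin{equation*}
-\log P_{A_l}(x)\le|A_l|s^dh^*+\eta_na_n .
\end{equation*}
It sends the position of $X_{A_l}$ in this list, or a failure symbol if $X_{A_l}$ is not listed. The list has at most $2^{|A_l|s^dh^*+\eta_na_n}$ entries, so \eqref{eq:rate} follows from \eqref{eq:load}. By \eqref{eq:key} and Markov's inequality, each encoder fails with probability at most $\eta_n$. If none fails, the decoder recovers every $X_{A_l}$, and hence $G_n$. Thus $P_E^{(n)}\le L\eta_n\to0$.

\textit{2) Converse.} Take codes with rates $(R_1,\dots,R_L)$, and suppose that \eqref{eq:region} fails for some $\Lambda$. Let $A$ be the set of pairs inside $V_\Lambda$, and let $M=\prod_{l\in\Lambda}|\mathcal{M}_l^{(n)}|$. We have $|A|s^d/a_n\to|\Lambda|^2/L^2$, so by \eqref{eq:rate} there is a $\gamma>0$ such that, for large $n$,
\begin{equation}
\label{eq:gap}
\log M+2\gamma a_n\le|A|s^dh^* .
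\end{equation}

Condition on $Z$ and on all $X_e$ with $e\notin A$. This fixes the messages of the encoders outside $\Lambda$, since they see no pair in $A$. The decoder is left with at most $M$ possible outputs, so at most $M$ values of $X_A$ are decoded correctly. The conditional law of $X_A$ is $P_A(\cdot|Z)$. Among the correctly decoded values, those of conditional probability at most $2^{-\gamma a_n}/M$ have total mass at most $2^{-\gamma a_n}$. Averaging over the conditioning,
\begin{equation*}
1-P_E^{(n)}\le2^{-\gamma a_n}+\prob{J_A<\log M+\gamma a_n}.
\end{equation*}
By \eqref{eq:gap}, Lemma \ref{lem:conditional} and Markov's inequality, the right side tends to zero. Hence $P_E^{(n)}\to1$.
\end{proof}

\begin{remark}
The proof avoids two independence claims made in \cite{bd}. First, the variance calculation there treats the $Y_e$ as independent. The last term of \eqref{eq:variance} accounts for pairs that share a node. Second, \cite[Lemma 2]{bd} asserts that $H(X_A|X_{\Pi_n\setminus A})=H(X_A)$ when $A$ is the set of pairs inside a set of nodes. This would make $X_{12}$ independent of $(X_{13},X_{23})$. For $p(r)=\exp(-r^2)$ on the unit cube, a given triangle would then have probability $O(s^{3d})$, whereas its probability is of order $s^{2d}$. The identity does hold up to $O(n\log n)$ by Lemma \ref{lem:locations}, since its left side lies between $H(X_A|Z)=\E J_A$ and $H(X_A)=\E I_A$.
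\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under Assumption \ref{ass:1}, any non-random set $A$ of node pairs carries $|A|s^dh^*+o(a_n)$ bits, whether or not the node locations are known. The entropy limit and the AEP of \cite{bd} are the case in which $A$ contains every pair. For a fixed number of encoders, the same fact reduces distributed compression to a matching problem, and every point of the rate region is attained by $L$ ordinary source codes acting on disjoint sets of pairs. The matching can be computed in polynomial time. The search for a practical distributed algorithm, proposed in \cite{bd}, therefore comes down to compressing a given set of pairs efficiently at a single encoder, a problem we leave open.

\begin{thebibliography}{99}

\bibitem{penrose}
M. D. Penrose, ``Connectivity of soft random geometric graphs,'' \emph{Ann. Appl. Probab.}, vol. 26, no. 2, pp. 986--1028, 2016.

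\bibitem{janson}
S. Janson, \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}, New York J. Math. Monographs, vol. 4, 2013.

\bibitem{loehde}
C. Loehde-Woolard and F. G. Meyer, ``Explicit bounds on the entropy of piecewise H\"older graphon models,'' arXiv:2608.26501, 2026.

\bibitem{limits}
O. Baker, P. K. Vippathalla, J. P. Coon, C. P. Dettmann, and M.-A. Badiu, ``Compression limits of soft random geometric graphs,'' preprint, as cited in \cite{loehde}.

\bibitem{geometries}
O. Baker and C. P. Dettmann, ``Entropy of soft random geometric graphs in general geometries,'' arXiv:2601.15194, 2026.

\bibitem{hard}
P. K. Vippathalla, J. P. Coon, and M.-A. Badiu, ``On the entropy of a random geometric graph,'' arXiv:2601.10778, 2026.

\bibitem{sw}
D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, pp. 471--480, 1973.

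\bibitem{delgosha}
P. Delgosha and V. Anantharam, ``Distributed compression of graphical data,'' arXiv:1802.07446, 2018.

\bibitem{bd}
O. Baker and C. P. Dettmann, ``Entropy and distributed source coding of connected soft random geometric graphs,'' arXiv:2605.04703, 2026.

\bibitem{han}
T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Berlin: Springer, 2003.

\bibitem{shtarkov}
Yu. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol. 23, no. 3, pp. 175--186, 1987.

\bibitem{leakage}
I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' arXiv:1807.07878, 2018.

\bibitem{wu}
C. Wu, M. Heidari, A. Grama, and W. Szpankowski, ``Precise regret bounds for log-loss via a truncated Bayesian algorithm,'' arXiv:2205.03728, 2022.

\bibitem{hoeffding}
W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, no. 3, pp. 293--325, 1948.

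\bibitem{hall}
P. Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol. 10, pp. 26--30, 1935.

\bibitem{bang}
C. M. Bang and H. Sharp, Jr., ``Score vectors of tournaments,'' \emph{J. Combin. Theory Ser. B}, vol. 26, pp. 81--84, 1979.

\bibitem{brualdi}
R. A. Brualdi and K. Kiernan, ``Landau's and Rado's theorems and partial tournaments,'' \emph{Electron. J. Combin.}, vol. 16, no. 1, \#N2, 2009.

\end{thebibliography}

\end{document}
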